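# A Staircase Law for the Label Budget of Interactive Anomaly Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—In interactive anomaly detection, an expert gives noisy binary labels to $K$ flows from a pool of $N$, and no flow is labeled twice. How must $K$ grow with $N$? We answer this for an arbitrary class of abnormality functions, when the true function lies in the class and the pool is worst-case. The minimax regret per label is a staircase with at most three levels. It converges to $\varepsilon_1$ when $1\ll K\ll\log N$, to $\varepsilon_2$ when $\log N\ll K\ll\sqrt N$, and to $\varepsilon_3$ when $\sqrt{N\log N}\ll K\ll N$. Each level is determined by an explicit family of finite configurations in the class. At every positive accuracy other than these levels, the required budget is therefore bounded, $\Theta(\log N)$, $\tilde\Theta(\sqrt N)$ or $\Theta(N)$. All four cases occur, and the gap between $\sqrt N$ and $\sqrt{N\log N}$ cannot be narrowed. The same analysis classifies ordinary Bernoulli bandits. For every reward class, the worst-case sample complexity over sets of $N$ arms is bounded, $\Theta(\log N)$ or $\Theta(N)$, except possibly at two accuracies. The results are asymptotic and concern labels rather than computation.**

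***Index Terms*—Anomaly detection, interactive learning, pool-based bandits, general function classes, minimax regret.**

## I. INTRODUCTION

A communication network carries far more flows than its security experts can read. Interactive anomaly detection directs the experts to suspicious flows and learns from their verdicts. Meng *et al.* [1] cast this as a bandit problem. In each time period, their framework HADDN presents $K$ flows from the current pool, receives a binary label for each, and never presents a flow twice. It models abnormality by a function that is linear within each of a fixed number of clusters.

The premise of this approach is that a small budget can serve a large pool. New attacks, however, push a designer toward richer models, with more clusters, nonlinear links or nonparametric terms. For a given model, how must $K$ grow with the number $N$ of flows? One might expect every growth rate to occur for some model.

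We show that only a few occur. Let $\mathcal F$ be any class of functions from features to $[0,1]$. An unknown $f\in\mathcal F$ gives the probability that each flow is labeled abnormal. The pool is worst-case and may contain flows with equal features. Write $A\ll B$ for $A/B\to0$. The minimax regret per label, measured against the $K$ most abnormal flows, has the following limits.

| Budget | Limit | Obstacle |
|---|---|---|
| $1\ll K\ll\log N$ | $\varepsilon_1$ | The attack can be in any one of many places. |
| $\log N\ll K\ll\sqrt N$ | $\varepsilon_2$ | In addition, the other labels do not point to it. |
| $\sqrt{N\log N}\ll K\ll N$ | $\varepsilon_3$ | Any subset of the flows can be attacked. |

The numbers $\varepsilon_1\ge\varepsilon_2\ge\varepsilon_3$ depend only on $\mathcal F$. Thus raising the budget from $\log^2N$ to $N^{0.49}$ does not improve the limiting worst-case regret of any model. Neither does raising it from $N^{0.51}$ to $N^{0.99}$.

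The main work is in the upper bounds. The limits are exact, so no step may lose a constant factor in accuracy. The class may be arbitrary at fine scales, so it need not have useful covering numbers. Finally, label noise cannot be removed by asking again. Our contributions are as follows:

- We determine the three limits for every class, also for policies that go on to flag unlabeled flows of the same pool (Theorem 1).
- We deduce that there are four budget regimes at noncritical accuracies (Corollary 1).
- We prove the corresponding trichotomy for ordinary Bernoulli bandits on worst-case arm sets (Theorem 2).
- We show that the second transition can occur at either end of the gap in the table (Theorem 3).

## II. RELATED WORK

### A. Interactive Anomaly Detection and Pool-Based Search

Expert feedback is used to rank anomalies in [1]–[3]. Regret bounds for selection without repetition are known for kernel models [4] and, through the information ratio, for several Bayesian models [5]. Jain and Jamieson [6] study pool-based classification with persistent noise.

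General combinatorial results concern related tasks. Auditing [7] counts the negative labels needed to learn a classifier. The star number determines when realizable active learning gives exponential savings [8]. Dughmi *et al.* [9] use a centered star number to study the search for one positive item. Devale *et al.* [10] prove a tetrachotomy for mistakes in self-directed apple tasting, using the VC dimension, a centered star number and the self-directed dimension. Our peaks are real-valued versions of centered stars. We study a different loss, allow arbitrary label probabilities, and obtain exact limits.

### B. Bandits With General Function Classes

The eluder dimension [11] and the decision-estimation coefficient [12] give general regret bounds. Closest to Theorem 2 is the work of Hanneke and Wang [13]. They characterize learnability on a fixed arm set by a maximin volume and show that a whole spectrum of query complexities occurs. Brukhim *et al.* [14] show that no combinatorial dimension characterizes bandit learnability in that setting. We take the worst case over all pools of a given size, as changing traffic suggests. Under this requirement the spectrum collapses to three rates.

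Our proofs use several known ideas. They are information accounting for posterior sampling [15], compressed learning targets [16], the pinning lemma [17], [18], double sampling [19], and disambiguation of partial concept classes [20]. The level $\varepsilon_3$ is the critical scale of fat shattering [21].

## III. PROBLEM STATEMENT

Let $\mathcal X$ be a feature space and let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty. A *pool* consists of $N$ flows, each with a feature in $\mathcal X$. Features may repeat. We write $f(x)$ for the value of $f$ at the feature of flow $x$. Given $f\in\mathcal F$, the labels $y_x\sim\mathrm{Bern}(f(x))$ are independent.

Fix $1\le K\le n\le N$ and put $M=N/n$. A policy knows $\mathcal F$ and the pool, and may be randomized. It lists $n$ distinct flows one after another, and it sees the label of each of the first $K$ immediately after listing it. For $n=K$ this is the labeling task of [1]. For $n>K$, the remaining flows are flagged without an expert.

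Let $\bar f(S)$ and $\bar y(S)$ denote averages over a set $S$. For each $f$, fix a set $S_f$ of $n$ flows that maximizes $\bar f$. With $A$ denoting the list, the minimax regret per flow is

$$R(K,n,N)=\sup_{\text{pool}}\ \inf_{\text{policy}}\ \sup_{f\in\mathcal F}\ \mathbb E\big[\bar f(S_f)-\bar f(A)\big].\tag{1}$$

Suppose that there are $T$ periods and that the pool and the function may change arbitrarily between them. Then the minimax cumulative regret is $TnR(K,n,N)$. Restarting each period gives the upper bound, and independent draws from the priors in Lemma 1 below give the lower bound. Our problem is therefore the following.

*Given $\mathcal F$, determine the limit of $R(K,n,N)$ as a function of the growth of the budget $K$.*

We also consider ordinary bandits. A policy makes $K$ pulls among $N$ arms from $\mathcal X$, gets a fresh Bernoulli reward at each pull, and then recommends one arm. Let $R_{\rm rep}(K,N)$ be the minimax expected suboptimality of that arm, on the worst arm set.

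## IV. PROPOSED FRAMEWORK

### A. The Levels of a Class

A *prior* is a finitely supported distribution on $\mathcal F$. Distances between laws are in total variation. For $0\le u<v\le1$, we call the pair $(u,v)$:

- *peaked* if for every $m$ there are $x_1,\dots,x_m\in\mathcal X$ and $f_1,\dots,f_m\in\mathcal F$ with $f_i(x_i)\ge v$ and $f_i(x_j)\le u$ for $j\ne i$. Such a configuration is a *peak of size $m$*.
- *camouflaged* if for every $m$ and $\eta>0$ there are a pool made of $m$ groups $G_1,\dots,G_m$ of $m$ flows each, and priors $\pi_1,\dots,\pi_m$, with the following property. Under $\pi_i$, always $f\ge v$ on $G_i$, while the labels outside $G_i$ are within $\eta$ of independent $\mathrm{Bern}(u)$ variables.
- *shattered* if for every $m$ there are $m$ points such that, for each subset of them, some $f\in\mathcal F$ is at least $v$ on the subset and at most $u$ on the other points.
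- *flat* if for every $m$ and $\eta>0$ there are $x_1,\dots,x_m$ and $f_1,\dots,f_m$ with $f_i(x_i)\ge v$ and $|f_i(x_j)-u|\le\eta$ for $j\ne i$.

Let $\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_\flat$ be the suprema of $v-u$ over peaked, camouflaged, shattered and flat pairs, respectively. An empty supremum is zero. Copying features shows that flat pairs are camouflaged.

### B. Reduction to Exploration Under a Prior

*Lemma 1:* (a) On each pool, the minimax regret equals the supremum over priors of the least Bayes regret.

(b) Every policy satisfies $\mathbb E\bar y(A)=\mathbb E\bar f(A)$.

(c) Suppose a strategy inspects at most $t\le K$ labels and then names a set $B$ of $n$ flows. Then some policy has $\mathbb E\bar f(A)\ge\max\{\mathbb E\bar f(B),\mathbb E\bar y(B)\}-t/n$.

*Proof:* There are finitely many deterministic policies, and their regrets are continuous in the vector of values of $f$. The minimax theorem applied to finite nets of these vectors gives (a). Part (b) holds because each flow is listed before its label is seen. For (c), list the inspected flows and then fill the list from $B$. At most $t$ members of $B$ are omitted, and (b) applies. □

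A strategy in (c) may sample a flow again, in which case it reuses the old label.

Throughout, $\delta=1/L$ for a positive integer $L$, and the *grid* is $\{0,\delta,\dots,1\}$. A *$k$-sketch* $Z$ of $f$ consists of $k$ independent uniform flows from $S_f$, together with their $f$-values rounded down to the grid. Given $f$, it is independent of the labels and of the policy's randomness. Since $H(Z)\le k\ln((L+1)N)$ and $H(Z\mid f)=k\ln n$,

$$I(Z;f)\le k\ln((L+1)M).\tag{2}$$

The policy never observes the sketch. We use it to measure progress, because (2) holds however large $\mathcal F$ is.

## V. LOWER BOUNDS

*Lemma 2:* Let $m=\lfloor M\rfloor$ and $R=R(K,n,N)$.

(a) If $(u,v)$ is peaked, then $R\ge(v-u)(1-2^K/m)$.

(b) If $(u,v)$ is camouflaged, then $R\ge v-u-(K+1)/m$.

(c) If $(u,v)$ is shattered, then $R\ge v-u-\eta-4M^{-\eta}$ for every $\eta\in(0,1)$.

*Proof:* In each case we give a prior, so it suffices to consider deterministic policies. Such a policy has at most $2^K$ possible lists.

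(a) Take a peak of size $m$. Form $m$ groups of total size $N$, where $G_i$ consists of at least $n$ copies of $x_i$. Draw $f_i$ uniformly. Summing over the possible lists gives $\sum_i\max_A|A\cap G_i|\le2^Kn$. Hence the expected fraction of the list in the correct group is at most $2^K/m$. Every other flow loses at least $v-u$.

(b) By deleting flows and groups from a large configuration, obtain $m$ groups of size at least $n$ and total size $N$. Run the policy on independent $\mathrm{Bern}(u)$ labels, and call this the null run. Its list has expected label average $u$.

Couple the labels under $\pi_i$ with the null labels so that they agree outside $G_i$, except with probability $\eta$. If they agree and the null run inspects no flow of $G_i$, the two runs produce the same list.

Now draw $i$ uniformly. The null run inspects $G_i$ with probability at most $K/m$, and the expected fraction of its list in $G_i$ is $1/m$. Thus $\mathbb E\bar y(A)\le u+\eta+(K+1)/m$, whereas $\bar f(S_f)\ge v$. Apply Lemma 1(b) and let $\eta\to0$.

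(c) Take $N$ shattered points and a uniform $n$-subset $S$. Choose $f$ at least $v$ on $S$ and at most $u$ elsewhere. A fixed set $B$ lies in $S$ with probability at most $M^{-|B|}$. Hence the probability that some possible list has at least $\eta n$ members in $S$ is at most
$$2^K2^nM^{-\eta n}\le(4M^{-\eta})^n.$$
This proves (c) when $4M^{-\eta}\le1$, and otherwise (c) is trivial. □

## VI. MATCHING STRATEGIES

All limits in this section are along sequences of triples $(K,n,N)$, with $\mathcal F$ fixed.

### A. Bounded Exploration

We first show that, without large peaks, a bounded number of candidate lists suffices. Say that $f$ *clears* a set $B$ at $(u,\eta)$ if $f\le u$ on at most $\eta|B|$ flows of $B$.

*Lemma 3:* Suppose $(u,v)$ has no peak of size $m$, and let $\eta\in(0,1]$. There is $\rho=\rho(m,\eta)\in(0,1]$ with the following property. Take any prior and any sets of flows $H_f\subseteq\{f\ge v\}$ of a common size $w\ge1$. Then some subset $B$ of one of these sets has $|B|\ge\rho w$ and is cleared at $(u,\eta)$ with probability at least $\rho$.

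*Proof:* Let $\mu$ be the law of $(f,x)$, where $x$ is uniform in $H_f$. Call $(f,x)$ and $(g,z)$ *compatible* if $f(z)\le u$ and $g(x)\le u$. Any $m$ pairwise compatible pairs would form a peak.

Put $\alpha_0=1$ and $\alpha_{j+1}=\eta^2\alpha_j^4/32$. Let $W_0$ be the support of $\mu$. If some element of $W_j$ is compatible with a subset of $W_j$ of measure at least $\alpha_{j+1}$, let $W_{j+1}$ be that subset. The chosen elements are pairwise compatible, so the process stops at some $j<m$. Write $W=W_j$ and $\alpha=\alpha_j$. Then $\mu(W)\ge\alpha$, and compatible pairs in $W\times W$ have measure at most $\eta^2\alpha^4/32$.

Let $B_f=\{x:(f,x)\in W\}$, and call $f$ *large* if $|B_f|\ge\alpha w/2$. This has probability at least $\alpha/2$. Draw $f$ and $g$ independently. If both are large and neither clears the other's set, then their two random flows give a compatible pair in $W\times W$ with probability at least $(\eta\alpha/2)^2$. So this case has probability at most $\alpha^2/8$.

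Both are large with probability at least $\alpha^2/4$. By symmetry, with probability at least $\alpha^2/16$, both are large and $f$ clears $B_g$. Fix the best large $g$, and take $B=B_g$ and $\rho=\alpha_m^2/16$. □

*Lemma 4:* If $K\to\infty$, then $\limsup R\le\varepsilon_1$.

*Proof:* Fix $\gamma>\varepsilon_1$ and $\delta$. For some $m$, none of the pairs $(v-\gamma,v)$ with $v\ge\gamma$ on the grid has a peak of size $m$. Let $\rho=\rho(m,\delta)$ and $w=\lceil\delta n\rceil$. Fix a pool and a prior.

We construct a set $G$ as a function of $f$, using no labels. Start with $G=\emptyset$ and repeat the following stage while $|G|\le n-w$.

1. Let $H_f$ be the $w$ highest-valued flows outside $G$. Record their least value, rounded down to the grid, as $v$.
2. Apply Lemma 3 at $(v-\gamma,v)$ to the prior conditioned on all records so far, obtaining $B$. If $v<\gamma$, let $B$ be any fixed $w$ flows outside $G$.
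3. Record whether $f$ clears $B$ at $(v-\gamma,\delta)$. If it does, add $B$ to $G$.

Each stage adds at least $\rho^2\delta n$ flows in conditional expectation, and always $|G|\le n$. The expected number of stages is therefore at most $1/(\rho^2\delta)$. Stop after $s=\lceil(\rho\delta)^{-2}\rceil$ stages at the latest. The construction has then finished with probability at least $1-\delta$. Moreover, $G$ has at most $\Lambda=(2L+2)^s$ possible values. Pad each of them to size $n$ and call the results *candidates*.

Write $f_{(1)}\ge f_{(2)}\ge\cdots$ for the values in the pool, with $f_{(j)}=0$ for $j>N$. A set $B$ added when $|G|=g$ has $v\ge f_{(g+w)}-\delta$. Hence

$$\sum_{x\in B}f(x)\ge|B|(v-\gamma-\delta)\ge\sum_{j=g+1}^{g+|B|}\big(f_{(j+w)}-\gamma-2\delta\big).$$

If the construction finishes, then $|G|+w>n$. Summing over the added sets gives
$$\sum_{x\in G}f(x)\ge n\bar f(S_f)-w-n(\gamma+2\delta).$$
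So the best candidate has expected regret at most $\gamma+4\delta+1/n$.

Estimate the mean of each candidate from $k=\lceil\Lambda/\delta^2\rceil$ of its flows, sampled without replacement. Each estimate is unbiased and has variance at most $1/k$. The expected largest error is thus at most $\sqrt{\Lambda/k}\le\delta$. Name the candidate with the largest estimate. By Lemma 1, for $K\ge\Lambda k$,
$$R\le\gamma+6\delta+(\Lambda k+1)/n.$$
Since $\Lambda k$ does not depend on the pool, the claim follows. □

### B. Posterior Exploration

With many more than $\log M$ labels, the policy can explore until new labels say almost nothing about the sketch. We show that any regret left at that point produces a camouflaged pair. We start with the pinning lemma [17], [18].

*Lemma 5:* Let $y$ be a finite random binary vector and $D_0$ a finite random variable. Given $D_0$, let $z_1,z_2,\dots$ be i.i.d. $k$-tuples of coordinates, independent of $y$. Put $D_j=(D_0,z_1,y_{z_1},\dots,z_j,y_{z_j})$.

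For all positive integers $q,r$ there is $j\le(r-1)q$ with the following property. Given $D_j$ and $z_{j+1},\dots,z_{j+q}$, the KL divergence of the joint law of $y_{z_{j+1}},\dots,y_{z_{j+q}}$ from the product of these $q$ marginals has expectation at most $qk/r$.

*Proof:* The entropies $h_j=H(y_{z_{j+1}}\mid z_{j+1},D_j)$ are nonincreasing and lie in $[0,k]$. By the chain rule, the expected divergence is
$$\sum_{i=0}^{q-1}(h_j-h_{j+i})\le q(h_j-h_{j+q}).$$
Average over $j=0,q,\dots,(r-1)q$. □

The next lemma makes different groups independent.

*Lemma 6:* Let $\gamma>0$. Suppose a sequence of pools has $K/\ln(2M)\to\infty$ and minimax regrets with $\limsup>\gamma$. Then, for all $k\ge1$, $b\ge2$ and $\theta>0$, there are levels $u,v\in[0,1]$ with $v-u\ge\gamma$, disjoint groups $G_1,\dots,G_b$ of $k$ flows, priors $\pi_i$, and laws $Q_i$ on $\{0,1\}^{G_i}$ such that:

1. under $\pi_i$, always $f\ge v$ on $G_i$;
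2. every coordinate of $Q_i$ has mean at most $u$;
3. under $\pi_i$, the labels of the other groups are within $\theta$ of $\prod_{j\ne i}Q_j$.

Each group is contained in a set $S_f$ of one of the given pools.

*Proof:* By Lemma 1(a), there are $\delta$, a subsequence, and priors under which every policy has regret above $\gamma+4\delta$. Let $Z$ be a $k$-sketch, and let $c$ be a large integer chosen below.

*Exploration.* Use $c\lceil\ln((L+1)M)\rceil$ epochs. At the start of each epoch, compute the posterior law of the $k$ flows of $Z$. Draw $cb$ independent tuples from this law and inspect their labels. For fixed $c$, the total number of labels is $t=O(\ln(2M))=o(K)$.

By (2) and the chain rule, some epoch gives conditional information at most $k/c$ about $Z$. Let $D_0$ be the data at its start. Apply Lemma 5 within this epoch, with $q=b-1$ and $r=c$. Let $D$ be the data at the resulting time, and let $Q_z$ be the posterior law of the labels of a tuple $z$ given $D$.

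Consider the next $b-1$ tuples. The law of their labels given $D$ and $Z$ has expected KL divergence at most $(b+1)k/c$ from the product of their laws $Q_z$. Indeed, this divergence is the sum of the divergence in Lemma 5 and the conditional information that these labels give about $Z$.

These tuples were drawn from the posterior given $D_0$. The expected KL divergence of the posterior given $D$ from it is at most $I(Z;D\mid D_0)\le k/c$.

Now draw $Z_1,\dots,Z_b$ independently from the law of $Z$ given $D$. Let $G_i$ be the tuple of flows in $Z_i$, and put $Q_i=Q_{G_i}$. Let $\Delta_i$ be the distance between $\prod_{j\ne i}Q_j$ and the law of the labels on the other groups given $D$ and $Z=Z_i$. Pinsker's inequality, applied to the two divergence bounds, gives

$$\mathbb E\Delta_i\le\tau:=\sqrt{(b+1)k/c}+b\sqrt{k/c}.\tag{3}$$

*Choice of levels.* Put $\hat y(x)=\mathbb E[y_x\mid D]$, and let $x^*$ be uniform in $S_f$. The $n$ flows with the largest $\hat y$ have expected label average at least $\mathbb E\hat y(x^*)$. Lemma 1(c) and the choice of the prior therefore give
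$$\mathbb E[f(x^*)-\hat y(x^*)]\ge\gamma+3\delta$$
once $t\le K$ and $t/n\le\delta$.

Round $f(x^*)$ down and $\hat y(x^*)$ up to the grid. Their difference is at most one and has mean at least $\gamma+\delta$. It is thus at least $\gamma$ with probability at least $\delta$. Hence some grid pair with $v-u\ge\gamma$ satisfies
$$\Pr\{f(x^*)\ge v,\ \hat y(x^*)\le u\}\ge p:=\delta/(L+1)^2.$$

Call a sketch *good* if all its recorded values are at least $v$ and all its flows have $\hat y\le u$. Given $f$ and $D$, the flows of $Z$ are i.i.d. By Jensen's inequality, $Z$ is good with probability at least $p^k$. A second application, conditioning on $D$, shows that all of $Z_1,\dots,Z_b$ are good with probability at least $p^{bk}$.

*Choice of an outcome.* Fix $c$ so large that $b\tau/\theta<p^{bk}/2$. By (3), the probability that some $\Delta_i$ exceeds $\theta$ is less than $p^{bk}/2$.

Given $D$ and the other sampled flows, each flow of the $Z_i$ equals any specified flow with probability at most $1/n$. So the $bk$ flows are distinct and uninspected, except with probability at most $bk(bk+t)/n\to0$.

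Far along the subsequence, there is therefore an outcome with good sketches, distinct uninspected flows, and all $\Delta_i\le\theta$. Let $\pi_i$ be the law of $f$ given $D$ and $Z=Z_i$ for this outcome. Given $f$, the uninspected labels are still independent with means $f(x)$. Hence properties 1–3 hold. □

Labels within a group may still be correlated, which a policy could exploit. Conditioning removes this correlation without appreciably raising the mean.

*Lemma 7:* Let $m\ge1$, $\eta\in(0,1)$ and $J=\lceil m/\eta\rceil$. There are $k$ and $\rho\in(0,1]$ such that every law $Q$ on $\{0,1\}^k$ with coordinate means at most $u\le1$ admits:

- an event $E$ with $Q(E)\ge\rho$;
- $m$ coordinates on which $E$ does not depend;
- a number $u'\in\{0,1/J,\dots,1\}$ with $u'\le u+\eta$,

such that, given $E$, these $m$ coordinates are within $2\eta$ of independent $\mathrm{Bern}(u')$ variables.

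*Proof:* Apply Lemma 5 to single uniformly sampled coordinates, with $q=m$. The conditional law of the $m$ fresh coordinates has expected distance at most $\sqrt{m/r}$ from the product of its marginals.

The conditional mean of a fresh coordinate has expectation at most $u$. By Markov's inequality, it is at most $u+\eta$ with probability at least $\eta/2$. So it rounds down to some fixed multiple $u'\le u+\eta$ of $1/J$ with probability at least $p=\eta/(2J+2)$. By Jensen's inequality, all $m$ fresh conditional means do so with probability at least $p^m$.

Choose $r$ so that the distance above exceeds $\eta$ with probability less than $p^m/3$. Then choose $k$ so that a coordinate is sampled twice in $rm$ draws with probability less than $p^m/3$. Let $E$ be the event that the earlier sampled coordinates take their observed values. It satisfies $Q(E)<\rho$ with probability at most $2^{rm}\rho$, which is less than $p^m/3$ for small $\rho$.

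Some outcome has all $m$ rounded means equal to $u'$ and avoids these three failures. Its distance from independent $\mathrm{Bern}(u')$ variables is at most $\eta+m/J\le2\eta$. □

*Lemma 8:* If $K/\ln(2M)\to\infty$, then $\limsup R\le\varepsilon_2$.

*Proof:* Suppose $\limsup R>\gamma>\varepsilon_2$. Fix $m\ge2$, put $\eta=m^{-2}$, and take $J,k,\rho$ from Lemma 7. Apply Lemma 6 with $b=m(J+1)$ and $\theta=\eta\rho^m/2$.

Apply Lemma 7 to every $Q_j$, obtaining events $E_j$. Some $m$ groups receive the same $u'$. Keep these groups, and in each keep the $m$ selected flows. Replace $\pi_i$ by the posterior law of $f$ given the events $E_j$ of the other kept groups.

The conditioning event has probability at least $\rho^m$ under the product law. It thus has positive probability under $\pi_i$, and the two conditional laws are within $2\theta/\rho^m=\eta$. It concerns only discarded flows, so the new prior generates exactly the conditional law of the kept labels. Consequently, the kept labels outside group $i$ are within $(2m+1)\eta$ of independent $\mathrm{Bern}(u')$ variables. Also $f\ge v$ on group $i$, and $v-u'\ge\gamma-\eta$.

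Let $m\to\infty$ along a subsequence on which $(u',v)$ converges to $(u_*,v_*)$. Then $v_*-u_*\ge\gamma$. Restrict the configurations to any fixed number of groups and flows. Their distance from independent $\mathrm{Bern}(u_*)$ labels tends to zero. So $(u_*,v')$ is camouflaged for every $v'\in(u_*,v_*)$. This gives $\varepsilon_2\ge\gamma$, a contradiction. □

### C. Uniform Exploration

We use the disambiguation theorem of Alon *et al.* [20] in the following form. Suppose no $d$ points are shattered at $(u,v)$. Then, for any sequence of $k\ge2$ flows, there is a family of $k^{O(d\log k)}$ sets of positions with the following property. For each $f\in\mathcal F$, some member contains every position with $f\ge v$ and none with $f\le u$. We call such a member a *separator* of $f$. For fixed $d$, the family has size $2^{o(k)}$.

*Lemma 9:* Suppose $(u,v)$ is not shattered, and let $\eta>0$. For all large $k$, the following holds for every set of flows $H$ and every distribution $\mu$ on a pool. With probability at least $1-\eta$ over $k$ independent samples from $\mu$, every $f\in\mathcal F$ that is at least $v$ on all samples in $H$ satisfies $\mu(H\cap\{f\le u\})\le\eta$.

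*Proof:* Suppose some $f$ violates the conclusion. For large $k$, a second sample of size $k$ has at least $\eta k/2$ members in $H\cap\{f\le u\}$ with probability at least $1/2$. Take a separator of $f$ on the combined sample. At least $\eta k/2$ positions lie in $H$ and outside the separator, and all of them belong to the second sample.

Now condition on the combined sample and split it uniformly into halves. For each separator, this event has probability at most $2^{-\eta k/2}$. The failure probability is therefore at most $2\cdot2^{o(k)}2^{-\eta k/2}$, which tends to zero. □

*Lemma 10:* If $K/(M\ln(2M))\to\infty$, then $\limsup R\le\varepsilon_3$.

*Proof:* Fix $\gamma>\varepsilon_3$ and $\delta$. Choose $k$ so that Lemma 9 holds with $\eta=\delta^2$ for all pairs $(v-\gamma,v)$ with $v\ge\gamma$ on the grid. Fix a pool and a prior, and let $Z$ be a $k$-sketch of $f$. Draw $g$ from the posterior given $Z$, using fresh randomness.

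The pair $(g,Z)$ has the same law as $(f,Z)$, and $f$ and $g$ have the same rounded values on the sampled flows. Condition on $g$. Apply Lemma 9 at each of the at most $L$ levels, with $\mu$ uniform on $S_g$ and $H=\{g\ge v\}$. With probability at least $1-\delta$, we get $f\ge g-\gamma-\delta$ on all but a fraction $\delta$ of $S_g$. Since $g$ is independent of $y$ given $f$,

$$\mathbb E\bar y(S_g)=\mathbb E\bar f(S_g)\ge\mathbb E\bar g(S_g)-\gamma-3\delta=\mathbb E\bar f(S_f)-\gamma-3\delta.\tag{4}$$

Inspect up to $t$ independent uniform flows. By (2), they give information at most $I_0=k\ln((L+1)M)$ about $g$. So at some time before $t$, with data $D$, the next label gives conditional information at most $I_0/t$. Put $\Delta(x)=\mathbb E[y_x\mid g,D]-\mathbb E[y_x\mid D]$. The Pinsker and Cauchy–Schwarz inequalities give

$$\frac2N\,\mathbb E\sum_x\Delta(x)^2\le\frac{I_0}t,\qquad \frac1n\,\mathbb E\sum_{x\in S_g}\Delta(x)\le\sqrt{\frac{MI_0}{2t}}.$$

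Name the $n$ flows with the largest $\mathbb E[y_x\mid D]$. Their expected label average is at least $\mathbb E\bar y(S_g)-\sqrt{MI_0/(2t)}$. By (4) and Lemma 1,
$$R\le\gamma+3\delta+\sqrt{MI_0/(2t)}+t/n.$$
Choosing $M\ln(2M)\ll t\ll K$ proves the claim. □

## VII. THE STAIRCASE LAW

### A. Flows That Are Labeled Once

*Theorem 1:* For every nonempty $\mathcal F\subseteq[0,1]^{\mathcal X}$ we have $\varepsilon_1\ge\varepsilon_2\ge\varepsilon_3$. Along any sequence with $K\le n$, $K\to\infty$ and $M=N/n\to\infty$,

$$R(K,n,N)\longrightarrow\begin{cases}\varepsilon_1&\text{if }K\ll\log M,\\ \varepsilon_2&\text{if }\log M\ll K\ll M,\\ \varepsilon_3&\text{if }M\log M\ll K.\end{cases}$$

In particular, $R(K,K,N)$ has the limits in the table of Section I.

*Proof:* Lemma 2 gives the three lower bounds. Lemmas 4, 8 and 10 give the matching upper bounds. For fixed $n$ and $N$, the regret is nonincreasing in $K$. Taking $n=M^2$, for which all three ranges are available, shows that the levels are ordered. For the last statement, substitute $M=N/K$. □

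Let $K^*(\varepsilon,N)$ be the least $K_0$ such that $R(K,K,N)\le\varepsilon$ for all $K_0\le K\le N$.

*Corollary 1:* For fixed $\mathcal F$ and $\varepsilon>0$, as $N\to\infty$, the budget $K^*(\varepsilon,N)$ is:

- $O(1)$ if $\varepsilon>\varepsilon_1$;
- $\Theta(\log N)$ if $\varepsilon_2<\varepsilon<\varepsilon_1$;
- $\Omega(\sqrt N)$ and $O(\sqrt{N\log N})$ if $\varepsilon_3<\varepsilon<\varepsilon_2$;
- $\Theta(N)$ if $\varepsilon<\varepsilon_3$.

*Proof:* Always $K^*\le N$. If another upper bound failed, a subsequence with $K=K^*-1$ would contradict Lemma 4, 8 or 10. If a lower bound failed, a subsequence with $K=K^*$ would contradict Lemma 2. □

### B. Arms That Can Be Pulled Again

*Theorem 2:* For every nonempty $\mathcal F\subseteq[0,1]^{\mathcal X}$, as $K,N\to\infty$,

$$R_{\rm rep}(K,N)\longrightarrow\begin{cases}\varepsilon_1&\text{if }K\ll\log N,\\ \varepsilon_\flat&\text{if }\log N\ll K\ll N,\\ 0&\text{if }N\ll K.\end{cases}$$

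Hence the number of pulls needed for expected error $\varepsilon$ on worst-case sets of $N$ arms is $O(1)$ if $\varepsilon>\varepsilon_1$, is $\Theta(\log N)$ if $\varepsilon_\flat<\varepsilon<\varepsilon_1$, and is $\Theta(N)$ if $0<\varepsilon<\varepsilon_\flat$.

*Proof:* For the first lower bound, take a peak of size $N$ and draw $f_i$ uniformly. A deterministic policy has at most $2^K$ possible recommendations, so it recommends $x_i$ with probability at most $2^K/N$.

For the second, take a flat configuration of size $N$. Couple the run with one on $\mathrm{Bern}(u)$ rewards, as in Lemma 2(b). The policy recommends $x_i$ with probability at most $(K+1)/N+K\eta$, where $\eta$ is arbitrarily small.

For the upper bounds, form a pool with $n=K$ copies of each arm, so that $M$ equals the number of arms. A policy on this pool can be simulated by pulls, and recommending a uniform member of its list has the same regret. Lemma 4 thus gives the first limit.

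On these pools, choose $S_f$ to be the copies of one best arm. Suppose the regret has $\limsup>\gamma>\varepsilon_\flat$ when $\log N\ll K$. The proofs of Lemmas 6 and 8 then give a camouflaged pair $(u,v)$ with $v-u>\varepsilon_\flat$, in which every group consists of copies of one feature $x_j$. If $y,y'$ are the labels of two copies of $x_j$ and $j\ne i$, then
$$\mathbb E_{\pi_i}(f(x_j)-u)^2=\mathbb E_{\pi_i}(y-u)(y'-u)\le2\eta.$$
Some $f_i$ in the support of $\pi_i$ therefore has $\sum_{j\ne i}(f_i(x_j)-u)^2\le2m\eta$. Since $\eta$ is arbitrary, $(u,v)$ is flat, a contradiction.

Finally, median elimination [22] finds an $\eta$-optimal arm with probability $1-\eta$ in $O(N\eta^{-2}\log(1/\eta))$ pulls. This gives the third limit. The sample complexities follow as in Corollary 1. □

## VIII. EXAMPLES AND SHARPNESS ANALYSIS

### A. Computing the Levels

The condition $\varepsilon_3=0$ says that the fat-shattering dimension is finite at every scale [21]. For such classes, the middle level can be computed without priors.

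*Lemma 11:* If $\varepsilon_3=0$, then $\varepsilon_2=\varepsilon_\flat$.

*Proof:* Let $(u,v)$ be camouflaged, and keep one flow $x_j$ from each of the $m$ groups. Two functions with the same separator at every pair of adjacent grid levels differ by at most $2\delta$ on these flows. So $\mathcal F$ has a $2\delta$-cover of size $2^{o(m)}$ on them, in the maximum norm. Also,

$$\mathbb E_{\pi_i}\frac1m\sum_{j\ne i}(f(x_j)-u)^2\le\mathbb E_{\pi_i}\sup_{g\in\mathcal F}\frac1m\sum_{j\ne i}(y_{x_j}-u)(g(x_j)-u).$$

The labels on the right are within $\eta$ of independent $\mathrm{Bern}(u)$ variables. By Hoeffding's inequality and the cover, the right side is at most $2\eta+2\delta+o(1)$.

Since $\eta$ and $\delta$ are arbitrary, we can choose $f_i$ in the support of $\pi_i$ so that, for any fixed tolerance, only $o(m^2)$ pairs $i\ne j$ have $|f_i(x_j)-u|$ above it. A random index set of fixed size contains no such pair with probability tending to one. So $(u,v)$ is flat. □

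The following examples have $0<\gamma<1$.

1. *Linear models.* Suppose $\mathcal F$ lies in a linear space of dimension $d$. This covers the $[0,1]$-valued rewards of HADDN with a fixed number of clusters. The functions of a peak are $(v-u)$-separated in the maximum norm, so a volume bound gives $m\le(1+2/(v-u))^d$. The levels are $(0,0,0)$.
2. *A peak with directional clues.* On $\mathbb N$, let $f_i(j)$ equal $0$, $1$ or $1-\gamma$ according as $j<i$, $j=i$ or $j>i$. If the middle of three points is strictly highest, the three values are $0,1,1-\gamma$. Superlevel sets are intervals. By Lemma 11, the levels are $(\gamma,0,0)$.
3. *One attacked feature.* The functions $\gamma\mathbf 1_{\{z\}}$ on an infinite set have levels $(\gamma,\gamma,0)$.
4. *Logistic models.* Take logistic functions of $\theta^\top x+b$ on $\mathbb R^d$, with $d\ge2$ and unrestricted weights. Points on a circle make $(0,v)$ flat for every $0<v<1$, and superlevel sets are halfspaces. The levels are $(1,1,0)$.
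5. *Unlimited clusters with free biases.* All $\{0,\gamma\}$-valued functions on an infinite set have levels $(\gamma,\gamma,\gamma)$.

Thus all four regimes of Corollary 1 occur.

In general, camouflage cannot be replaced by flatness. On $\mathbb N^2$, take all functions that equal $1$ on some row, $1/2$ on later rows, and $1/2\pm\beta$ with arbitrary signs on earlier rows, where $0<\beta<1/4$. Uniform signs give $\varepsilon_2\ge1/2$. A flat configuration with gap above $2\beta$ would have to use distinct rows, but the values on the two sides of a peak differ by $\beta$. Hence $\varepsilon_\flat\le2\beta$. Repeated labels reveal the direction of this attack, while single labels do not.

### B. The Second Transition

*Theorem 3:* (a) Some class with $\varepsilon_2=1$ has $R(K,K,N)\to0$ whenever $\sqrt N\ll K$.

(b) Some class with $\varepsilon_3=0$ has $R(K,K,N)\to1/2$ whenever $K\ll\sqrt{N\log N}$.

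*Proof:* (a) Take the functions $\mathbf 1_{\{z\}}$ on an infinite set, and inspect $\lceil\sqrt N\rceil=o(K)$ uniform flows. If at least $\eta K$ flows are abnormal, one is found with probability tending to one, which identifies $z$. Otherwise the regret is at most $\eta$.

(b) For each large $N$ and each $K\in[N^{1/3},N^{2/3}]$, take a new domain of $N$ points. Draw $N^6$ independent subsets $S$, including each point independently with probability $p=K/N$. Let $f_S$ equal $1$ on $S$ and $1/2$ everywhere else, including on the other domains.

Put $j=\lceil\log_2N\rceil$. For a subset $B$ of the domain and a labeling $o$ of $B$, define
$$\Phi_S(B,o)=2^j\,\mathbf 1\{|S\cap B|=j,\ o=1\text{ on }S\cap B\}\in[0,2N].$$
The following hold with probability tending to one, uniformly in $K$.

- Every set has at least $(1-N^{-1/9})K$ points, by Chernoff's bound.
- No 22 points lie in 22 common sets, since $N^{22}N^{132}p^{484}\to0$.
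- For all $3^N$ pairs $(B,o)$, the average of $\Phi_S(B,o)$ over the sets is within $1/N$ of its expectation. By Hoeffding's inequality, each failure has probability at most $2e^{-N^2/2}$.

Fix such families, and let $\mathcal F$ consist of all the functions $f_S$. A shattered set of 27 points would lie in one domain, and 22 of its points would lie in 32 common sets. Hence $\varepsilon_3=0$.

Fix a deterministic policy on the domain for $(K,N)$. Let $(B_t,o_t)$ be its first $t$ flows and labels when the labels are fair coins. By a change of measure, $\mathbb E\Phi_S(B_t,o_t)$ is the probability under $f_S$ that exactly $j$ of the first $t$ flows lie in $S$.

For a freshly drawn random set $S$, this count is binomial with parameters $t$ and $p$, because unpresented flows have independent memberships. By the third property, when $S$ is uniform in our family, the count ever reaches $j$ with probability at most
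$$K\Big(\frac1N+\Big(\frac{eK^2}{Nj}\Big)^j\Big).$$
This tends to zero when $K^2\ll N\log N$. The list then has mean $1/2+o(1)$, while the best list has mean $1-o(1)$.

This proves (b) for $K\ge N^{1/3}$. Taking $K=\lceil N^{0.4}\rceil$ in Theorem 1 gives $\varepsilon_2=1/2$, so Lemma 2(b) covers smaller $K$. □

## IX. CONCLUSION

For any class of abnormality functions and worst-case pools, the limiting regret per label is constant on each of three ranges of the budget. It can fall only at the scales $\log N$, $\sqrt N$ to $\sqrt{N\log N}$, and $N$. Peaks, camouflage and shattering give its exact values between these scales. For ordinary Bernoulli bandits, the corresponding scales are $\log N$ and $N$.

Several questions remain. Our policies come from the minimax theorem and need not be computationally efficient, and we have not optimized their rates of convergence. We also allow the abnormality function to change arbitrarily between periods. When it changes slowly, old labels remain useful, and we do not know whether a similar law holds.

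## REFERENCES

[1] X. Meng, Y. Wang, S. Wang, D. Yao, and Y. Zhang, "Interactive anomaly detection in dynamic communication networks," *IEEE/ACM Trans. Netw.*, vol. 29, no. 6, 2021.

[2] S. Das, W. Wong, T. G. Dietterich, A. Fern, and A. Emmott, "Incorporating expert feedback into active anomaly discovery," in *Proc. ICDM*, 2016.

[3] K. Ding, J. Li, and H. Liu, "Interactive anomaly detection on attributed networks," in *Proc. WSDM*, 2019.

[4] H. P. Vanchinathan, A. Marfurt, C.-A. Robelin, D. Kossmann, and A. Krause, "Discovering valuable items from massive data," in *Proc. KDD*, 2015.

[5] Z. Xu, E. Shim, A. Tewari, and P. Zimmerman, "Adaptive sampling for discovery," in *Proc. NeurIPS*, 2022.

[6] L. Jain and K. Jamieson, "A new perspective on pool-based active classification and false-discovery control," in *Proc. NeurIPS*, 2019.

[7] S. Sabato, A. Sarwate, and N. Srebro, "Auditing: Active learning with outcome-dependent query costs," in *Proc. NIPS*, 2013.

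[8] S. Hanneke and L. Yang, "Minimax analysis of active learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

[9] S. Dughmi, M. Haghifam, and Y. H. Kalayci, "Adaptive generate-rank-verify: Inference-time search with costly verification," 2026, *arXiv:2605.17609*.

[10] T. Devale, R. Phillips, and A. Ramaswami, "Self-directed apple tasting," 2026, *arXiv:2611.06677*.

[11] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NIPS*, 2013.

[12] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," 2021, *arXiv:2112.13487*.

[13] S. Hanneke and K. Wang, "A complete characterization of learnability for stochastic noisy bandits," in *Proc. ALT*, 2025.

[14] N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire, "On the hardness of bandit learning," in *Proc. COLT*, 2025.

[15] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

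[16] D. Russo and B. Van Roy, "Satisficing in time-sensitive bandit learning," *Math. Oper. Res.*, vol. 47, 2022.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[19] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[20] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. FOCS*, 2021.

[21] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, 1997.

[22] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.
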